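# Sharp Statistical Guarantees for Link Prediction using Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a graph neural network (GNN) can estimate the probability of an edge between two new vertices of a graphon random graph with $n$ vertices and degree scale $\Delta$. Chung, Saberi and Austern (2024) state a relative mean squared error of order $\log^{L+1}(n)/\sqrt\Delta$ for their linear architecture LG-GNN. We show that the same layers, with depth $L$, width $d$ and a bilinear decoder, attain $1/\Delta+n/(d\Delta^{L+1})$ on finite-rank graphons. This follows from an oracle inequality that holds for every measurable graphon and every $\Delta\ge1$. At fixed depth and for $\Delta\ge\log n$, we prove two matching lower bounds. The first covers all linear architectures. The second covers all GNNs, of any width and with any nonlinearity, whose trained weights occupy $b$ bits. On a smooth rank-two graphon, it identifies their optimal error up to constants for every $b$.

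## 1 Introduction

A GNN predicts links in two stages. It first fits its weights on an observed graph, and then scores a pair of vertices from those weights and from the neighborhoods of the pair. Its accuracy therefore depends both on how far messages travel and on how much the weights retain about the training graph. This paper quantifies both effects.

We work in the graphon model. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The vertices receive independent latent features $\omega_i\sim\mathrm{Unif}[0,1]$, and each pair is then joined independently with probability $\rho W(\omega_i,\omega_j)$. Here $\rho=\rho_n\in(0,1]$ controls the sparsity, and we write $\Delta=n\rho$.

Chung, Saberi and Austern (2024), henceforth CSA, introduced LG-GNN for this model. It propagates $d$-dimensional random features through $L+1$ linear rounds, and regresses the edges on inner products of the embeddings. Their main theorem assumes that $W$ is piecewise Hölder and bounded away from $0$ and $1$. For large $d$, it bounds the out-of-sample mean squared error (MSE) by an approximation term plus
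$$O\big(\rho^2\log^{L+1}(n)/\sqrt\Delta\big).$$
The approximation term vanishes if $L+1$ is at least the number of distinct nonzero eigenvalues of $W$ and the search space is large enough.

We keep the layers of LG-GNN and replace the regression by a penalized bilinear one, which has a closed form. Our main result (Theorem 4.1) bounds its MSE for an arbitrary graphon. For finite rank and fixed $L$, the bound is
$$O\Big(\rho^2\Big[\frac1\Delta+\frac{n}{d\,\Delta^{L+1}}\Big]\Big).$$
Once $d\Delta^L\gtrsim n$, the relative error is the square of the one stated by CSA, with no logarithm. Proposition 5.1 shows that no choice of linear layers and bilinear decoder improves on this.

The second main result (Theorem 6.1) concerns all GNNs with $L+1$ rounds and $b$ trained bits. On an explicit smooth graphon, their best possible MSE has order
$$\rho^2\min\Big\{1,\ \frac1\Delta+\frac{n}{(b+\Delta^{L+1})\,\Delta^{L+1}}\Big\}.$$
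LG-GNN attains this order whenever $b\ge\Delta^{L+1}$, so in that range nonlinearities improve the worst-case error by at most a constant factor.

The lower bounds also show that the theorem of CSA needs additional conditions on width and depth. In particular, on very sparse graphs, a fixed-depth network with a few trained scalars cannot be consistent in general. This is why we change the decoder.

### 1.1 Organization of the Paper

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the main theorem. Sections 5 and 6 give the lower bounds, and Section 7 applies them to the original guarantee. The proofs are in the appendices.

## 2 Related Works

Besides CSA, guarantees for GNN link prediction include those of Zhou, Kutyniok and Ribeiro (2022), who study test graphs larger than the training graph. Chen, Wang and He (2026) analyze bilinear decoders on block models. They obtain an $O(\log n/n)$ approximation error in the dense regime when eigenvectors are supplied as input features. Ayday, Sabanayagam and Ghoshdastidar (2026) list link prediction guarantees under general graphon models as an open direction.

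In-sample graphon estimation is well understood. Minimax rates are due to Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017). Singular value thresholding was analyzed by Chatterjee (2015) and Xu (2018). Tang, Park and Priebe (2013) and Levin et al. (2021) extend spectral embeddings to new vertices. These methods have no constraint on depth, width or stored information.

The work closest to our upper bound is that of Zhang and Tang (2022) on randomized SVD. For a low-rank signal, their bound on the in-sample eigenspace error already has the two-term form displayed above. They also show that the resulting thresholds are sharp for their algorithm. Theorem 4.1 controls out-of-sample edge probabilities with no assumption on rank or eigengaps, and our lower bounds hold for whole classes of algorithms. Our proof uses the test matrix of Halko, Martinsson and Tropp (2011), the rank-penalty argument of Bunea, She and Wegkamp (2011), and the concentration theorem of Le, Levina and Vershynin (2017).

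Among lower bounds, Loukas (2020) gives worst-case depth–width trade-offs for GNNs. Simchowitz, El Alaoui and Recht (2018) bound the number of matrix–vector products needed to find a spike in Gaussian noise. Kanade, Mossel and Schramm (2016) study local algorithms for block models when some labels are revealed. In Theorem 6.1, the side information is instead an arbitrary function of the graph being explored, as with auxiliary input to a random oracle (Unruh, 2007). We handle it with the entropy argument for read-$k$ families (Gavinsky et al., 2015), which rests on Shearer's lemma. We apply that argument to adaptive searches, in the spirit of the revealment bound of Schramm and Steif (2010). To our knowledge, the joint dependence of the optimal error on depth, sparsity and trained bits was not known.

## 3 Notation and Preliminaries

Let $A$ be the adjacency matrix of the training graph on $[n]$, where $n\ge8$. We identify $W$ with its integral operator on $L^2[0,1]$. Its eigenvalues are ordered so that $|\mu_1|\ge|\mu_2|\ge\cdots$, and its orthonormal eigenfunctions are $\phi_s$. Put $t_r=\sum_{s>r}\mu_s^2$, so that $t_0\le1$.

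We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $M^+$ for the pseudoinverse. Constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise.

### 3.1 Assumptions

As in CSA, the algorithm may use $\rho$. It has one regularization parameter $\epsilon$. For a sufficiently large absolute constant $C_0$, we assume

- **(H1)** $\Delta\ge1$ and $\epsilon\ge C_0\Delta^{-1/2}$.
- **(H2)** Either $\epsilon\ge C_0\sqrt{\log n/n}$, or every nonzero eigenvalue satisfies $|\mu_s|\ge C_0\sqrt{\log n/n}$.

These conditions place no restriction on $W$, because $\epsilon=C_0\max(1/\Delta,\log n/n)^{1/2}$ is always admissible. The choice $\epsilon=C_0\Delta^{-1/2}$ is admissible if $\rho\le1/\log n$, or if $W$ has finite rank and $n$ is large.

### 3.2 Graph Neural Networks

Let $Z\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Up to scale, the layers of LG-GNN are
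$$\lambda^0=AZ,\qquad \lambda^k=\lambda^{k-1}+\tfrac1{n-1}A\lambda^{k-1}\quad(1\le k\le L).$$
The $k$th finite difference of this sequence is a multiple of $A^{k+1}Z$, and we work with these differences. Depth $L$ thus means $L+1$ rounds of message passing.

### 3.3 Link Prediction

Two new vertices $x,y$ are drawn from the same model. We observe their adjacency vectors $a_x,a_y\in\{0,1\}^n$ to the training vertices, but not the pair $xy$. As in CSA, the MSE of a prediction $\hat p_{xy}$ is
$$R_T=\mathbb E_{x,y}\big[(\hat p_{xy}-\rho W(\omega_x,\omega_y))^2\big],$$
where the expectation is over $(\omega_x,a_x,\omega_y,a_y)$ only. In Sections 4 and 5, the features $Z$ are kept after training, and new vertices only receive messages. Section 6 does not impose this convention.

## 4 Main Results

### 4.1 Edge Prediction Using a Bilinear Decoder

> **Algorithm 1 (LG-GNN with a bilinear decoder).** Input: $A,\Delta,L,d,\epsilon$.
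>
> 1. Delete all edges at vertices of degree above $8\Delta$. Let $S$ be the resulting adjacency matrix divided by $\Delta$.
> 2. Compute $X=S^LZ$ and $Y=SX$.
> 3. Over symmetric $B\in\mathbb R^{d\times d}$, let $\hat B$ minimize
> $$\|YBY^\top-S\|_F^2+2\epsilon^2\|YBX^\top\|_F^2+\epsilon^4\|XBX^\top\|_F^2+4\epsilon^2\operatorname{rank}B.$$
> 4. Embed a new vertex as $\lambda_x=X^\top a_x/\Delta$. Return $\hat p_{xy}=\Delta\,\lambda_x^\top\hat B\lambda_y$.

When $\Delta\ge\log n$, Step 1 deletes nothing with probability at least $1-n^{-7}$. The two quadratic penalties in Step 3 account for the noise in $a_x$ and $a_y$.

Step 3 has an explicit solution. Put $H=((Y^\top Y+\epsilon^2X^\top X)^+)^{1/2}$. Then
$$\hat B=H\operatorname{thr}(HY^\top SYH)H,$$
where $\operatorname{thr}$ sets to zero the eigenvalues of modulus at most $2\epsilon$. Training therefore needs $L+2$ sparse matrix products and $O(nd^2+d^3)$ further operations.

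### 4.2 Statistical Guarantees for Edge Prediction

**Theorem 4.1 (Main Theorem).** *Let $W$ be any graphon, let $L\ge0$ and $d\ge1$, and assume (H1) and (H2). Define*
$$\mathcal R=\min_r\Big\{t_r+(r+1)\epsilon^2+\frac{n\epsilon^2}{d}\sum_{s\le r}\Big(\frac{8\epsilon}{\mu_s}\Big)^{2L}\Big\},$$
*where the minimum is over integers $0\le r<d/2$ with $r\le\operatorname{rank}W$. There is an event $\mathcal G$, determined by the training graph and its latent features, with $\mathbb P(\mathcal G)\ge1-5n^{-3}$, on which Algorithm 1 satisfies*
$$\mathbb E_ZR_T\le C\rho^2\mathcal R\qquad\text{and}\qquad\mathbb P_Z(R_T>C\rho^2\mathcal R)\le2e^{-d/200}.$$

The three terms are the cost of discarding eigenvalues, the cost of estimating those retained, and the cost of limited depth and width. The algorithm does not need to know $r$.

**Corollary 4.2.** *In the setting of Theorem 4.1, the following hold.*

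*(a) If $W$ has rank $r\ge1$, $d>2r$ and $\epsilon=C_0\Delta^{-1/2}$, then*
$$\rho^2\mathcal R\le C\,\frac{r\rho}{n}\Big(1+\frac{n}{d\,(c\mu_r^2\Delta)^L}\Big).$$

*(b) Let $\beta$ be a vector of any length with $\|\beta\|_1\le K$, where $K\ge1$ and $d>8K^2$. With $W^{i}$ denoting operator powers,*
$$\mathcal R\le4\Big\|W-\sum_{i\ge1}\beta_iW^{i+1}\Big\|_F^2+5K^2\epsilon^2\Big(1+\frac nd(16K\epsilon)^{2L}\Big).$$

*(c) If $L\ge\log_4n$, then $\mathcal R\le C\min_{r<d/2}\{t_r+(r+1)\epsilon^2\}$.*

*(d) Fix $W$ and $L\ge1$, and take $\epsilon=C_0\max(1/\Delta,\log n/n)^{1/2}$. If $d$, $\Delta$ and $d\Delta^{L+1}/n$ tend to infinity, then $\mathcal R\to0$.*

Part (a) replaces the rate $\rho^{3/2}\log^{L+1}(n)/\sqrt n$ of CSA by $\rho/n$. Width $2r+1$ suffices for this once $(c\mu_r^2\Delta)^L\gtrsim n$. In a dense graph, $L=1$ is enough, however many distinct eigenvalues $W$ has.

The first term in (b) is, up to the factor $4$, the normalized approximation error of CSA. Here the length of $\beta$ is not tied to the depth, and no search space has to be chosen.

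Part (c) gives the familiar bound for singular value thresholding, now out of sample. It yields consistency for every graphon when $\Delta$ and $d$ diverge arbitrarily slowly. Part (d) gives consistency at fixed depth, even for graphons of infinite rank.

## 5 Performance of Linear Architectures

Let $\mathcal K_L$ be the span of the columns of $Z,AZ,\dots,A^LZ$. Call a predictor *linear of depth $L$* if $\hat p_{xy}=\langle k,a_y\rangle$ for some $k\in\mathcal K_L$. The vector $k$ may depend arbitrarily on $W$, $Z$, the training graph, its latent features, and $(\omega_x,a_x)$. This class contains LG-GNN with arbitrary trained weight matrices and any bilinear decoder of all its layers.

**Proposition 5.1.** *Suppose that $\delta\le W\le1-\delta$ for some $\delta>0$, that $\Delta\ge\log n$, and that $n\ge n_0(\delta)$. With probability at least $1/2$, every linear predictor of depth $L$ satisfies*
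$$R_T\ge c\rho^2\min\Big\{1,\ \frac1\Delta+\frac{n}{d\,(C\Delta)^{L+1}}\Big\},$$
*where $c$ and $C$ depend only on $\delta$.*

Thus, at fixed depth, Corollary 4.2(a) has the optimal order for each such finite-rank graphon whenever its bound is $O(\rho^2)$. The condition $d\Delta^{L+1}/n\to\infty$ in part (d) is also necessary.

## 6 Performance of General GNN Architectures

An *$(L,b)$-network* has three components:

- a random seed, independent of the graph and its latent features;
- trained weights $\Theta$, which are any function of the training graph and the seed with at most $2^b$ possible values;
- a prediction $\hat p_{xy}$, which is any measurable function of the seed, $\Theta$, and the list of observed edges with an endpoint within distance $L$ of $\{x,y\}$.

These functions may depend on $n$, $\rho$ and $W$, and vertex names are visible. The definition covers every GNN with $L+1$ rounds of message passing and $b$ trained bits. Width, nonlinearities, random features and training time are unrestricted.

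Define
$$W_0(\omega,\omega')=\frac14+\frac18(2\omega-1)(2\omega'-1),\qquad\psi=\min\Big\{1,\ \frac1\Delta+\frac{n}{(b+\Delta^{L+1})\Delta^{L+1}}\Big\}.$$
The graphon $W_0$ satisfies the assumptions of CSA, and its nonzero eigenvalues are $1/4$ and $1/24$.

**Theorem 6.1.** *Let $\Delta\ge\log n$, $L\ge0$ and $b\ge0$.*

*(a) On $W_0$, every $(L,b)$-network has $\mathbb ER_T\ge c\,16^{-L}\rho^2\psi$.*

*(b) Let $W$ have finite rank and let $b\ge\Delta^{L+1}$. Then LG-GNN, with a suitable $b$-bit bilinear decoder and output clipped to $[0,\rho]$, has $\mathbb ER_T\le C_{W,L}\,\rho^2\psi$.*

*(c) On $W_0$, for every $b\ge0$, the infimum of $\mathbb ER_T$ over $(L,b)$-networks has order $\rho^2\psi$, with constants depending only on $L$.*

At fixed depth, consistency on $W_0$ is therefore possible exactly when
$$(b+\Delta^{L+1})\,\Delta^{L+1}\gg n.$$
The quantity $\Delta^{L+1}$ is the nominal size of the receptive field. When it is much smaller than $\sqrt n$, the number of trained bits times the receptive field must greatly exceed the number of vertices.

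For $b=\binom n2$, the weights can store the entire training graph. Part (a) with $L=0$ then shows that no estimator improves on the rate $\rho/n$.

## 7 Relevance to the Original Guarantee

Theorem 4.4 of CSA requires only $d=\Omega(1/\rho)$, and it allows polylogarithmic degrees at fixed depth. It cannot hold in this generality, for two separate reasons.

**Width.** Take $W\equiv1/2$, $\rho=1$, $L=0$ and $d=1$. With a large enough search box, the stated bound tends to zero. Proposition 5.1 instead gives $R_T\ge c$ with probability at least $1/2$. The discrepancy arises in the proof of their Proposition 4.1, where a Frobenius norm is bounded using the deviation of an empirical moment in place of its size.

Their predictor is in fact linear in $\lambda^0_y$ at every depth. Under the convention of Section 3.3, Proposition 5.1 with $L=0$ shows that it needs $d\gtrsim n$ to reach the rate $\rho/n$. Algorithm 1 reaches that rate with constant width and sufficient depth.

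**Depth.** Take $W_0$, $L=1$, $\Delta=n^{1/5}$ and any $d\ge1/\rho$. With a large enough search box, the stated bound is $o(\rho^2)$ with probability tending to one. The two regressors have bounded second moments, so rounding the two coefficients to precision $n^{-3}$ changes the prediction by $o(\rho)$ in $L^2$. Clipping would then give a $(1,O(\log n))$-network with $\mathbb ER_T=o(\rho^2)$. This contradicts Theorem 6.1(a).

Our results have two limitations. The lower bounds assume $\Delta\ge\log n$, and they match the upper bounds up to constants only when $L$ is fixed.

## A Notation and Preliminaries

Put $\alpha_x=a_x/(\rho\sqrt n)$. Given the latent features, $\alpha_x$ has mean $w_x=n^{-1/2}(W(\omega_u,\omega_x))_{u\le n}$. Its coordinates are independent, with variance at most $1/\Delta$. Algorithm 1 outputs $\hat p_{xy}=\rho\,\alpha_x^\top X\hat BX^\top\alpha_y$.

We use the following known facts.

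**(F1) Chernoff bound.** A sum of independent Bernoulli variables with mean at most $m$ exceeds $zm$ with probability at most $(e/z)^{zm}$, for $z\ge1$. In particular, if $\Delta\ge\log n$ and all edge probabilities are at most $\rho$, then all degrees are at most $8\Delta$ with probability at least $1-n^{-7}$.

**(F2) Le, Levina and Vershynin (2017, Theorem 2.1).** Consider a graph with independent edges of probability at most $\Delta/n$. With probability at least $1-n^{-3}$, the following holds. If the edges at any set of at most $10n/\Delta$ vertices are deleted, and the resulting graph $A'$ has maximum degree $\Delta'$, then $\|A'-\mathbb EA\|\le C(\sqrt\Delta+\sqrt{\Delta'})$.

**(F3) Rudelson's inequality** (Rudelson, 1999; Rudelson and Vershynin, 2007). Let $p=3\log n$. For at most $n$ fixed vectors $v_i$ in a Hilbert space and independent uniform signs $\varepsilon_i$, the $L^p$ norm of $\|\sum\varepsilon_iv_i\otimes v_i\|$ is at most $C\sqrt p\,\max_i\|v_i\|\,\|\sum v_i\otimes v_i\|^{1/2}$.

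Now let the $v_i$ be independent and bounded. Put $\Sigma=\sum\mathbb E\,v_i\otimes v_i$, let $m$ be the $L^{2p}$ norm of $\max_i\|v_i\|$, and let $z$ be the $L^p$ norm of $\|\sum v_i\otimes v_i-\Sigma\|$. Symmetrization and Cauchy–Schwarz give $z\le C\sqrt p\,m(z+\|\Sigma\|)^{1/2}$. Hence
$$z\le C\big(\sqrt p\,m\|\Sigma\|^{1/2}+pm^2\big).\tag{1}$$

**(F4) Gaussian matrices** (Halko et al., 2011; Vershynin, 2012). If $G$ is an $r\times d$ standard Gaussian matrix with $d\ge r+2$, then $\mathbb E(GG^\top)^{-1}=I/(d-r-1)$. Its least singular value is at least $\sqrt d-\sqrt r-z$ with probability at least $1-e^{-z^2/2}$. In particular, for $1\le r<d/2$ we have $d-r-1\ge d/3$ and
$$\mathbb P(\|G^+\|^2>30/d)\le e^{-d/200}.$$

## B Proof of Theorem 4.1 and Corollary 4.2

We first construct $\mathcal G$. We then bound the test error by a training quantity, and finally exhibit a decoder for which this quantity is small.

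### B.1 The Event $\mathcal G$

Let $\eta=C_1\sqrt{\log n/n}$, where $C_1$ is large and $C_0$ is large compared with $C_1$. Let $q$ be the number of eigenvalues with $|\mu_s|\ge\eta$, so that $q\le\eta^{-2}<n$. Define
$$\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_q),\qquad J=n^{-1/2}(\phi_s(\omega_u))_{u\le n,\,s\le q},\qquad T=J\Lambda J^\top.$$
Let $\Psi:\mathbb R^q\to L^2$ be the isometry with columns $\phi_s$. Define $\Phi:L^2\to\mathbb R^n$ by $(\Phi f)_u=n^{-1/2}\langle W(\omega_u,\cdot),f\rangle$, and put $\Phi_0=J\Lambda\Psi^*$.

**Lemma B.1.** *The event*
$$\mathcal G=\big\{\|J^\top J-I\|\le\tfrac12,\ \ \|\Phi-\Phi_0\|\le\epsilon,\ \ \|S-T\|\le\epsilon\big\}$$
*has probability at least $1-5n^{-3}$.*

*Proof.* Choose the versions $\phi_s=\mu_s^{-1}W\phi_s$. Bessel's inequality gives $\sum_{s\le q}\mu_s^2\phi_s(\omega)^2\le1$ for every $\omega$. Hence $\sum_{s\le q}\phi_s^2\le\eta^{-2}$ and $|T_{uu}|\le1/(n\eta)\le\Delta^{-1/2}$.

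The remainder $W'=W-\sum_{s\le q}\mu_s\phi_s\otimes\phi_s$ has operator norm at most $\eta$. Its rows have $L^2$ norm at most $1$, and its values are bounded by $1+1/\eta$.

*Step 1.* Apply (1) to the rows of $J$. Here $\Sigma=I$ and $pm^2\le3/C_1^2$. For large $C_1$, the $L^p$ norm of $\|J^\top J-I\|$ is therefore at most $1/(2e)$.

*Step 2.* Apply (1) to $v_u=n^{-1/2}W'(\omega_u,\cdot)$, the rows of $\Phi-\Phi_0$. Here $\|\Sigma\|\le\eta^2$ and $m^2\le1/n$. So the $L^p$ norm of $\|\Phi-\Phi_0\|^2$ is at most $C\eta^2$.

*Step 3.* Let $T'$ have entries $W'(\omega_u,\omega_v)/n$ off the diagonal and zero on it. For $I\subset[n]$, let $T'_I$ keep only the entries in $I\times I^c$. Then $T'=4\mathbb E_IT'_I$ for a uniformly random subset $I$.

Fix $I$ and condition on $(\omega_v)_{v\notin I}$. The rows of $T'_I$ are then independent. Their matrix $\Sigma$ is $|I|/n$ times a principal submatrix of $(\Phi-\Phi_0)(\Phi-\Phi_0)^*$, so $\|\Sigma\|\le\|\Phi-\Phi_0\|^2$.

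The squared norm of row $u$ is at most $n^{-2}\sum_{v\ne u}W'(\omega_u,\omega_v)^2$. Bernstein's inequality, applied given $\omega_u$, bounds its unconditional $L^p$ norm by
$$Cn^{-2}\big(n+p(1+1/\eta)^2\big)\le C/n.$$
Taking the maximum over $u$ costs a factor $n^{1/p}\le e$.

Apply (1) conditionally, integrate, and use Step 2. This bounds the $L^p$ norm of $\|T'_I\|^2$ by $C\eta^2$. By Jensen's inequality, the $L^p$ norm of $\|T'\|$ is at most $C\eta$.

*Step 4.* By Markov's inequality, outside an event of probability $3e^{-p}=3n^{-3}$,
$$\|J^\top J-I\|\le\tfrac12,\qquad\|\Phi-\Phi_0\|+\|T'\|\le C\eta.$$
Under the second alternative in (H2), we have $W'=0$ almost everywhere, so the last two norms vanish almost surely.

If more than $10n/\Delta$ vertices have degree above $8\Delta$, then some set of $k>10n/\Delta$ vertices meets more than $4k\Delta$ edges. By (F1), this has probability at most $2^n(e/4)^{40n}\le n^{-3}$.

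Finally, $\mathbb E[A\mid\omega]/\Delta=T-\operatorname{diag}T+T'$. So (F2), applied given the latent features, yields $\|S-T\|\le C\Delta^{-1/2}+\|T'\|$ outside a further event of probability $n^{-3}$. Assumptions (H1) and (H2) complete the proof. ∎

### B.2 From Training Error to Test Error

For symmetric $M\in\mathbb R^{n\times n}$, define
$$\mathcal E(M)^2=\|SMS-T\|_F^2+2\epsilon^2\|SM\|_F^2+\epsilon^4\|M\|_F^2.$$

**Lemma B.2.** *On $\mathcal G$, every symmetric $M$ satisfies*
$$\mathbb E_{x,y}\big(\alpha_x^\top M\alpha_y-W(\omega_x,\omega_y)\big)^2\le C\big(\mathcal E(M)^2+t_q\big).$$

*Proof.* Split each of $\alpha_x,\alpha_y$ into its conditional mean and its noise. The four resulting terms are orthogonal, and $w_x^\top Mw_y$ is the kernel of $\Phi^*M\Phi$. Since $1/\Delta\le\epsilon^2$, the left side is at most
$$\|\Phi^*M\Phi-W\|_F^2+2\epsilon^2\|M\Phi\|_F^2+\epsilon^4\|M\|_F^2.$$

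Write $\mathcal E=\mathcal E(M)$. From $\|S-T\|\le\epsilon$ we get $\epsilon\|TM\|_F\le2\mathcal E$ and $\|TMT-T\|_F\le4\mathcal E$. Since $J^\top J\succeq I/2$,
$$\epsilon\|M\Phi_0\|_F=\epsilon\|\Lambda J^\top M\|_F\le\sqrt2\,\epsilon\|TM\|_F\le3\mathcal E.$$
It follows that $\epsilon\|M\Phi\|_F\le4\mathcal E$.

Put $N=\Lambda J^\top MJ\Lambda-\Lambda$. Then $TMT-T=JNJ^\top$, so $\|N\|_F\le8\mathcal E$. Also $\Phi_0^*M\Phi_0-W=\Psi N\Psi^*-W'$, where $\|W'\|_F^2=t_q$. Finally,
$$\|\Phi^*M\Phi-\Phi_0^*M\Phi_0\|_F\le2\epsilon\|M\Phi_0\|_F+\epsilon^2\|M\|_F\le7\mathcal E.$$
Combining these bounds proves the lemma. ∎

### B.3 The Penalized Regression

**Lemma B.3.** *Let $S',T'$ be matrices with $\|S'-T'\|\le\epsilon$. Suppose that $N,\hat N$ have ranks at most $r,\hat r$ and satisfy*
$$\|\hat N-S'\|_F^2+4\epsilon^2\hat r\le\|N-S'\|_F^2+4\epsilon^2r.$$
*Then $\|\hat N-T'\|_F^2\le3\|N-T'\|_F^2+16\epsilon^2r$.*

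*Proof.* Put $z=\|N-T'\|_F$ and $\hat z=\|\hat N-T'\|_F$. Expanding the squares, and using that $\hat N-N$ has rank at most $r+\hat r$, gives
$$\hat z^2\le z^2+2\epsilon\sqrt{r+\hat r}\,(z+\hat z)+4\epsilon^2(r-\hat r).$$
The middle term is at most $(z^2+\hat z^2)/2+4\epsilon^2(r+\hat r)$. Rearranging gives the claim. ∎

Put $\tilde Y=\binom{Y}{\epsilon X}$, and write $\tilde N=N\oplus0\in\mathbb R^{2n\times2n}$ for an $n\times n$ matrix $N$. The objective of Algorithm 1 equals
$$\|\tilde YB\tilde Y^\top-\tilde S\|_F^2+4\epsilon^2\operatorname{rank}B.$$
Its closed-form minimizer follows from the Eckart–Young theorem, because $\tilde YH$ is a partial isometry. Moreover, $\mathcal E(XBX^\top)=\|\tilde YB\tilde Y^\top-\tilde T\|_F$. Lemma B.3 therefore gives, on $\mathcal G$ and for every symmetric $B$,
$$\mathcal E(X\hat BX^\top)^2\le3\,\mathcal E(XBX^\top)^2+16\epsilon^2\operatorname{rank}B.\tag{2}$$

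### B.4 Proof of Theorem 4.1

Work on $\mathcal G$, and let $r$ attain the minimum in $\mathcal R$. Dropping the indices $s\le r$ with $|\mu_s|<4\epsilon$ increases the minimized expression by at most a factor $16$. We may therefore assume that $|\mu_s|\ge4\epsilon$ for all $s\le r$. By (H2), $r\le q$, and so $t_q\le t_r$.

By Lemma B.2 and (2), it suffices to find $B$ of rank at most $r$ with $\mathcal E(XBX^\top)^2\le C\mathcal R$, both in expectation and with the stated probability.

The $s$th singular value of $T$ lies between $|\mu_s|/2$ and $3|\mu_s|/2$ for $s\le q$, and is zero for $s>q$. If $r=0$, take $B=0$. Assume from now on that $r\ge1$.

Order the eigenvalues $\nu_j$ of $S$ by decreasing modulus. Weyl's inequality gives
$$|\nu_j|\le\tfrac32|\mu_j|+\epsilon\quad(j\le n),\qquad|\nu_s|\ge|\mu_s|/4\quad(s\le r).\tag{3}$$
Write $S=UDU^\top+U_\perp D_\perp U_\perp^\top$, where $S_r=UDU^\top$ is the best rank-$r$ approximation of $S$. Apply Lemma B.3 with $\hat N=S_r$ and with $N$ the best rank-$r$ approximation of $T$. This gives
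$$\|S_r-T\|_F^2\le7t_r+16r\epsilon^2.\tag{4}$$

The matrices $Z_1=U^\top Z$ and $Z_2=U_\perp^\top Z$ are independent and standard Gaussian. Put
$$F=Z_1^+D^{-L-1},\qquad\tilde U=\tbinom U0,\qquad\Gamma=|D_\perp|^L(D_\perp^2+\epsilon^2I)^{1/2}.$$
Since $XF=UD^{-1}+U_\perp D_\perp^LZ_2F$ and $Y=SX$,
$$\|(\tilde YF-\tilde U)D\|_F^2=r\epsilon^2+\Xi,\qquad\text{where }\Xi=\|\Gamma Z_2Z_1^+D^{-L}\|_F^2.\tag{5}$$

Let $\Pi$ project onto the range of $\tilde Y$, and take $B=\tilde Y^+\tilde S_r(\tilde Y^+)^\top$. Then $\tilde YB\tilde Y^\top=\Pi\tilde S_r\Pi$, and
$$\|\Pi\tilde S_r\Pi-\tilde S_r\|_F^2\le2\|(I-\Pi)\tilde UD\|_F^2\le2(r\epsilon^2+\Xi).$$
With (4), this shows that $\mathcal E(XBX^\top)^2\le C(t_r+r\epsilon^2+\Xi)$. It remains to bound $\Xi$.

The indices $j>r$ with $|\nu_j|\le2\epsilon$ contribute at most $5n\epsilon^2(2\epsilon)^{2L}$ to $\|\Gamma\|_F^2$. For the others, (3) gives $|\nu_j|\le3|\mu_j|$, so together they contribute at most $12\nu_r^{2L}t_r$. Hence
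$$\Xi_0:=\frac1d\|\Gamma\|_F^2\,\|D^{-L}\|_F^2\le\frac{12r}{d}t_r+\frac{5n\epsilon^2}{d}\sum_{s\le r}\Big(\frac{8\epsilon}{\mu_s}\Big)^{2L}\le C\mathcal R.$$
Averaging over $Z_2$ and then using (F4) gives $\mathbb E_Z\Xi\le3\Xi_0$. This proves the bound in expectation.

Given $Z_1$, the function $\sqrt\Xi$ is Lipschitz in $Z_2$ with constant at most $\|Z_1^+\|(\nu_{r+1}^2+\epsilon^2)^{1/2}$. Its mean is at most $\|Z_1^+\|\sqrt{d\,\Xi_0}$. By Gaussian concentration and (F4), with probability at least $1-e^{-d/2}-e^{-d/200}$,
$$\Xi\le60\,(\Xi_0+\nu_{r+1}^2+\epsilon^2).$$
By (3), $\nu_{r+1}^2\le C(t_r+\epsilon^2)$, which completes the proof. ∎

### B.5 Proof of Corollary 4.2

For (a), take $r$ equal to the rank.

For (b), let $r\le4K^2$ count the eigenvalues with $|\mu_s|>1/(2K)$. Every other eigenvalue satisfies $|\sum_i\beta_i\mu_s^{i+1}|\le K\mu_s^2\le|\mu_s|/2$. Hence $t_r\le4\|W-\sum_i\beta_iW^{i+1}\|_F^2$.

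For (c), drop the indices with $|\mu_s|<16\epsilon$. Each remaining summand in the last term of $\mathcal R$ is at most $4^{-L}\le1/n$.

For (d), both $\epsilon$ and $n\epsilon^{2L+2}/d$ tend to zero. So $\limsup\mathcal R\le t_r$ for every fixed $r$. ∎

## C Proof of Proposition 5.1

Constants in this appendix may depend on $\delta$.

**Step 1: reduction to an overlap.** Let $\bar w=\mathbb E_yw_y$, which is independent of $Z$ and has norm at most $1$. Let $\theta\le1$ be the norm of its projection onto $\mathcal K_L$.

Fix $(\omega_x,a_x)$. Write $\hat p_{xy}=\rho\langle k,\alpha_y\rangle$ with $k\in\mathcal K_L$, and let $f=\int W(\omega_x,\cdot)\ge\delta$. Each coordinate of $\alpha_y$ has conditional variance at least $\delta^2/\Delta$. Thus the error $z=\mathbb E_y(\langle k,\alpha_y\rangle-W(\omega_x,\omega_y))^2$ satisfies
$$z\ge(\langle k,\bar w\rangle-f)^2+\delta^2\|k\|^2/\Delta.$$
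It follows that $\delta\le|\langle k,\bar w\rangle-f|+\theta\|k\|\le\sqrt z\,(1+\theta\sqrt\Delta/\delta)$. Hence
$$R_T\ge c\rho^2/(1+\Delta\theta^2).$$

It suffices to show that $\theta^2\le Cd(C\Delta)^L/n$ with probability at least $1/2$. Put $\kappa=4(2048\Delta/\delta)^L/n$. If $d(L+1)\kappa$ exceeds a small constant $c_0$, this follows from $\theta\le1$. Assume therefore that $d(L+1)\kappa\le c_0$. In particular, $(8\Delta)^L\le n$.

**Step 2: growth of spheres.** Put $g=\delta\Delta/8$, and explore the graph breadth-first from a fixed vertex. Suppose that the current sphere has size $s\le1/\rho$ and the current ball has at most $n/2$ vertices. Each outside vertex joins the next sphere independently, given the latent features, with probability at least $\delta\rho s/2$. By Chernoff's lower-tail bound, the next sphere has size at least $gs$, except with probability $e^{-gs/4}$.

If all degrees are at most $8\Delta$, both size conditions hold up to radius $L-1$. Also $\sum_{k\ge1}e^{-g^k/4}=o(1)$. By (F1) and Markov's inequality, the following therefore holds with probability $1-o(1)$: we have $\|A\|\le8\Delta$, and for each $k\le L$ at least $ng^k/2$ ordered pairs are at distance exactly $k$. Fix such a graph and its latent features.

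**Step 3: orthogonal polynomials.** If $P$ is monic of degree $k\le L$, then $P(A)_{uv}\ge1$ whenever $u,v$ are at distance $k$. Hence $\operatorname{tr}P(A)^2\ge ng^k/2$.

Consequently, $\operatorname{tr}P(A)Q(A)$ is an inner product on polynomials of degree at most $L$. Let $P_0,\dots,P_L$ be its orthonormal polynomials. Their zeros lie in $[-8\Delta,8\Delta]$, and the squared leading coefficient of $P_k$ is at most $2/(ng^k)$. Every eigenvalue $\nu$ of $A$ therefore satisfies
$$\sum_{k\le L}P_k(\nu)^2\le\sum_{k\le L}\frac{2(16\Delta)^{2k}}{ng^k}\le\kappa.\tag{6}$$

**Step 4: the random features.** Every element of $\mathcal K_L$ has the form $k(v)=\sum_jP_j(A)Zv_j$, with $v\in\mathbb R^{d(L+1)}$. Fix a unit vector $v$ and work in an eigenbasis of $A$. Then $\|k(v)\|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to $1$ by orthonormality, and each is at most $\kappa$ by (6). Bernstein's inequality gives
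$$\mathbb P\big(\big|\|k(v)\|^2-1\big|>1/4\big)\le2e^{-c/\kappa}.$$

Take a union bound over a $1/4$-net of the sphere of size $9^{d(L+1)}$. For small $c_0$, with probability at least $7/8$ we get $\|k(v)\|^2\ge\|v\|^2/2$ for all $v$.

By (6), $\mathbb E_Z\sum_j\|Z^\top P_j(A)\bar w\|^2\le d\kappa$. So with probability at least $3/4$, we have $\langle\bar w,k(v)\rangle^2\le4d\kappa\|v\|^2$ for all $v$.

On both events, $\theta^2\le8d\kappa$. The total probability is at least $5/8-o(1)$. ∎

## D Proof of Theorem 6.1

### D.1 Information Revealed by a Local Search

Let $\chi=(\chi_e)_{e\in\mathcal I}$ be finitely many independent variables with finite ranges. Assume that every value of positive probability has probability at least $e^{-\gamma}$. Some values are designated *open*.

A *search of length $\ell$* is a prefix-closed family of sequences of distinct indices, each of length at most $\ell$. An index $e$ is *reached through* $R\subset\mathcal I$ if the family contains a sequence $(e_1,\dots,e_j,e)$ in which $e_1,\dots,e_j$ lie in $R$ and are open. Let $Q$ be the set of indices reached through $\mathcal I$.

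**Lemma D.1.** *Consider $n$ searches of length $\ell$, with reached sets $Q_1,\dots,Q_n$. Let $\pi_m$ be the probability that some index lies in more than $m$ of these sets. For every finite-valued random variable $\Theta$,*
$$\sum_uI(\Theta;Q_u,\chi_{Q_u})\le\ell\,\big(m\,I(\Theta;\chi)+n|\mathcal I|\gamma\,\pi_m\big).$$

*Proof.* For $e\notin R$, let $j_e(R)\in[0,\gamma]$ be the relative entropy of the law of $\chi_e$ given $(\Theta,\chi_R)$ with respect to its prior law. Let $w(R)$ be the probability that $R$ is exactly the set of predecessors of $e$ in a uniformly random ordering of $\mathcal I$. Put $\bar j_e=\sum_Rw(R)j_e(R)$. The chain rule and independence give
$$\sum_e\mathbb E\,\bar j_e=I(\Theta;\chi).\tag{7}$$

Fix one search and an ordering. Repeatedly query the earliest unqueried index that is reached through those already queried. By prefix-closure, this procedure queries exactly $Q$, and its transcript is equivalent to $(Q,\chi_Q)$.

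Given the transcript so far, the next variable has its prior law. By the chain rule, $I(\Theta;Q,\chi_Q)$ is therefore the expected sum, over $e\in Q$, of the relative entropy of $\chi_e$ given $\Theta$ and the transcript before $e$.

For $e\in Q$, let $R_e$ be the smallest set $R\not\ni e$ such that $R\cup\{e\}$ is an initial segment of the ordering and $e$ is reached through $R$. The event $\{R_e=R\}$ is determined by $\chi_R$.

On that event, only indices of $R$ are queried before $e$. Indeed, until $e$ is queried, the first unqueried member of a sequence witnessing that $e$ is reached through $R$ is always available. So conditioning on $(\Theta,R_e,\chi_{R_e})$ refines conditioning on $\Theta$ and the transcript before $e$. Convexity of relative entropy gives
$$I(\Theta;Q,\chi_Q)\le\sum_e\mathbb E\big[\mathbf 1_{e\in Q}\,j_e(R_e)\big].$$

Now fix $\chi$ and average over the ordering. Suppose that $e$ is reached through $R$, and fix one witnessing sequence. If $R_e=R$, minimality forces the last element of the initial segment $R\cup\{e\}$ to belong to that sequence. There are at most $\ell$ candidates, including $e$. For each candidate, the probability that $R\cup\{e\}$ is an initial segment ending with it is $w(R)$. Thus $\mathbb P(R_e=R\mid\chi)\le\ell\,w(R)$, and
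$$I(\Theta;Q,\chi_Q)\le\ell\sum_e\mathbb E\big[\mathbf 1_{e\in Q}\,\bar j_e\big].$$

The variables $\bar j_e\le\gamma$ do not depend on the search. Summing over the searches and using (7) proves the lemma. ∎

### D.2 Proof of Part (a)

Write $\xi_u=2\omega_u-1$ and $\sigma_u=\operatorname{sign}\xi_u$. Fix the seed and $\xi_y\ne0$. Let $h$ be $(8\hat p_{xy}/\rho-2)/\xi_y$, clipped to $[-1,1]$. The squared prediction error is at least $\rho^2\xi_y^2(h-\xi_x)^2/64$. It is therefore enough to bound $\mathbb E(h-\xi_x)^2$ from below, uniformly in the seed and in $\xi_y$.

**Step 1: independent coordinates.** Condition on the magnitudes $(|\xi_u|)_{u\le n}$. Let $\mathcal I$ consist of the training vertices and their pairs. For a vertex, put $\chi_u=\sigma_u$. For a pair, let $\chi_{uv}=(a^+_{uv},a^-_{uv})$ consist of two independent Bernoulli variables with means $\rho(2\pm|\xi_u\xi_v|)/8$.

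Take all these coordinates independent, and set $A_{uv}=a_{uv}^{\sigma_u\sigma_v}$. This gives the training graph its correct law, and we may take $\gamma=2\log(8n)$.

Call a pair open if $\chi_{uv}\ne(0,0)$. The open pairs form a graph $\bar G$ that contains the training graph and has edge probabilities at most $\rho$.

The search from $u$ consists of two kinds of sequences, both taken from paths in the complete graph that start at $u$ and have at most $L$ edges: the edge sequence of such a path, and that sequence followed by the path's final vertex. This search has length $L+1$. The set $Q_u$ consists of the vertices within $\bar G$-distance $L$ of $u$ and the pairs with an endpoint within $\bar G$-distance $L-1$. By (F1), $\pi_m\le n^{-7}$ for $m=2(8\Delta)^L$.

Let $V_u$ be the list of training edges with an endpoint within distance $L-1$ of $u$ in the training graph. Both $\sigma_u$ and $V_u$ are functions of $(Q_u,\chi_{Q_u})$. The estimate $h$ is a function of $\Theta$, the neighbor sets $N_x,N_y$, and $(V_u)_{u\in N_x\cup N_y}$.

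**Step 2: the new vertices.** Put $p_u(t)=\rho(2+t\xi_u)/8$, and take independent uniform variables $\tau_u,\tau'_u$. When $\xi_x=t$, set
$$N'=\{u:\tau_u\le2p_u(t)\},\qquad N_y=\{u:\tau'_u\le p_u(\xi_y)\}.$$
Obtain $N_x$ by keeping each element of $N'$ independently with probability $1/2$.

Both $N'$ and $N_y$ lie in $\bar N=\{u:\min(\tau_u,\tau'_u)\le\rho\}$, and $\mathbb E|\bar N|\le2\Delta$. Let $\mathcal O$ be the $\sigma$-field generated by the magnitudes, all $\tau_u,\tau_u'$, and $(Q_v,\chi_{Q_v})_{v\in\bar N}$. For each $t$, it determines $N'$, $N_y$ and $(V_v)_{v\in\bar N}$.

Define
$$\hat\sigma_u=\mathbb E[\sigma_u\mid\mathcal O,V_u,\Theta],\qquad\iota=\frac1n\sum_u\mathbb E\hat\sigma_u^2\le1.$$

**Step 3: little is known about a typical sign.** We show that
$$\iota\le C(16\Delta)^L(b+\Delta^{L+1})/n.\tag{8}$$
Put $\sigma^0_u=\mathbb E[\sigma_u\mid\mathcal O,V_u]$. Orthogonality and Pinsker's inequality give
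$$\mathbb E\hat\sigma_u^2\le\mathbb E(\sigma_u^0)^2+2I(\Theta;\sigma_u\mid\mathcal O,V_u)\le\mathbb E(\sigma_u^0)^2+2I(\Theta;Q_u,\chi_{Q_u}\mid\mathcal O).$$

For the first term, condition further on all pair coordinates, which fixes $\bar G$. If $u$ is at $\bar G$-distance more than $2L$ from $\bar N$, then $\mathcal O$ reveals no sign in $Q_u$. Flipping all those signs preserves both their law and $V_u$, so $\sigma_u$ has conditional mean zero. Jensen's inequality and a count of paths give
$$\sum_u\mathbb E(\sigma_u^0)^2\le\mathbb E\,\#\{u:\operatorname{dist}_{\bar G}(u,\bar N)\le2L\}\le2\Delta\sum_{k\le2L}\Delta^k\le4\Delta^{2L+1}.$$

For the second term, note that $\mathcal O$ reveals coordinates through successive queries. Given $\mathcal O$, the revealed coordinates are constants, and the others are independent with their prior laws. Apply Lemma D.1 conditionally and average. Since $I(\Theta;\chi\mid\mathcal O)\le b$ and $n|\mathcal I|\gamma n^{-7}\le1$,
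$$\sum_uI(\Theta;Q_u,\chi_{Q_u}\mid\mathcal O)\le(L+1)\big(2(8\Delta)^Lb+1\big).$$
This proves (8).

**Step 4: the estimate responds weakly to $\xi_x$.** Write $\mathbb E_t$ for expectation given $\xi_x=t$. Put $\bar h(t)=\mathbb E_th$ and $z(t)=\mathbb E_t(h-t)^2$.

Condition for the moment on the training graph, its latent features and $N_y$. Then $h$ is a fixed function of $N_x$. Let $g(N')$ be its average over the thinning, and put
$$\nabla_ug=g(N'\cup\{u\})-g(N'\setminus\{u\}).$$
Averaging over noise controls influences, as is standard for functions on product spaces. Specifically, expand
$$h=\sum_I\hat h_I\prod_{u\in I}(\mathbf 1_{u\in N_x}-p_u),\qquad g=\sum_I2^{-|I|}\hat h_I\prod_{u\in I}(\mathbf 1_{u\in N'}-2p_u).$$
The variances $v_u=p_u(1-p_u)$ and $v'_u=2p_u(1-2p_u)$ satisfy $\rho/16\le v'_u\le2v_u$. Hence
$$\sum_uv'_u\,\mathbb E(\nabla_ug)^2\le\sum_I|I|\,2^{-|I|}\,\hat h_I^2\prod_{u\in I}v_u\le\tfrac12\operatorname{Var}h.$$
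Removing the conditioning gives $\sum_u\mathbb E_t(\nabla_ug)^2\le8z(t)/\rho$.

The Margulis–Russo formula gives
$$\bar h'(t)=\frac\rho4\sum_u\mathbb E_t[\xi_u\nabla_ug].$$
Since $\nabla_ug$ is determined by $(\mathcal O,V_u,\Theta)$, we may replace $\xi_u$ by $|\xi_u|\hat\sigma_u$. By Cauchy–Schwarz,
$$\bar h'(t)^2\le\frac{\rho^2}{16}\cdot n\iota\cdot\frac{8z(t)}{\rho}=\frac{\Delta\iota}{2}\,z(t).$$

**Step 5: integration by parts.** As in the proof of the van Trees inequality,
$$\frac43=\int_{-1}^1(1-t^2)\bar h'(t)\,dt-\int_{-1}^12t\,(\bar h(t)-t)\,dt\le\big(\sqrt{\Delta\iota/2}+2\big)\int_{-1}^1\sqrt{z(t)}\,dt.$$
Therefore $\mathbb E(h-\xi_x)^2=\frac12\int z\ge c/(1+\Delta\iota)$. Combining this with (8) and $\iota\le1$ proves part (a). ∎

### D.3 Proof of Parts (b) and (c)

Constants here may depend on $W$ and $L$. For bounded $n$, or for $W=0$, the zero predictor suffices. We therefore assume that $r=\operatorname{rank}W\ge1$ and that $n$, and hence $\Delta$, is large. Take $\epsilon=C_0\Delta^{-1/2}$. Then (H2) holds, $q=r$, and $|\mu_r|\ge4\epsilon$.

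We omit the deletion of edges and clip predictions to $[0,\rho]$. The event that $\mathcal G$ fails or that some degree exceeds $8\Delta$ then contributes $O(\rho^2n^{-3})$ to $\mathbb ER_T$. We work outside this event.

**Part (b).** Take $d=\lfloor cb\rfloor>2r$, and let $F$ and $D$ be as in Section B.4. Round the entries of $F$ to the grid $d^{-1}\mathbb Z$, independently and without bias, using the seed. Call the result $F'$. Round $D$ to the nearest point of the same grid, giving $D'$. The decoder is $B=F'D'F'^\top$.

If $\|Z_1^+\|^2\le30/d$, then $dF'$ is an integer array with $dr$ entries and Euclidean norm at most $C\sqrt d$. Its $\ell^1$ norm is thus at most $Cd$. Also $\|D'\|\le C$. At most $2^{Cd}$ pairs $(F',D')$ satisfy these bounds, so for small $c$ they fit in $b$ bits. If the bounds fail, store the zero decoder. By (F4), this costs at most $\rho^2e^{-d/200}$.

Put $\zeta=\|\tilde YF'-\tilde U\|_F$. By (4),
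$$\mathcal E(XBX^\top)\le C(\epsilon+1/d+\zeta+\zeta^2).$$
Since $|\nu_j|\le\epsilon$ for $j>r$, we have $\mathbb E_Z\|\tilde Y\|_F^2\le Cd(1+n\epsilon^{2L+2})$. By (5), the bound $\mathbb E_Z\Xi\le3\Xi_0$, and unbiasedness,
$$\mathbb E\zeta^2\le C(\epsilon^2+\mathbb E_Z\Xi)+\frac r{d^2}\,\mathbb E_Z\|\tilde Y\|_F^2\le C\Big(\frac1\Delta+\frac1d+\frac{n}{d\Delta^{L+1}}\Big).$$
Lemma B.2 and clipping give
$$R_T\le C\rho^2\min\{1,\mathcal E(XBX^\top)^2\}\le C\rho^2(\epsilon^2+1/d+\zeta^2).$$
Since $d\ge c\Delta$ and $b\ge\Delta^{L+1}$, part (b) follows.

**Part (c).** In view of (a) and (b), it remains to give an upper bound when $b<\Delta^{L+1}$. We use no trained weights. For $W_0$ we have $\phi_1=1$. Put
$$M=c_1S^{2L}+c_2\,\mathbf 1\mathbf 1^\top/n,\qquad c_1=\mu_2^{-2L-1},\qquad c_2=\mu_1^{-1}-c_1\mu_1^{2L}.$$
The prediction $\rho\,\alpha_x^\top M\alpha_y$ depends only on $A^La_x$, $A^La_y$ and the degrees of $x$ and $y$. It is therefore an $(L,0)$-network.

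Expand $S^k=(T+(S-T))^k$. Each mixed product has rank at most $2$ and norm at most $C\epsilon$. Hence, for $1\le k\le2L+2$,
$$\|S^k-T^k\|_F\le C\epsilon+\sqrt n\,\epsilon^k.$$
In particular, $\|S^k\|_F\le C+\sqrt n\,\epsilon^k$, and this also holds for $k=0$.

The matrix $c_1T^{2L+2}+c_2T\mathbf 1\mathbf 1^\top T/n$ has the form $JP(J^\top J)J^\top$ for a fixed polynomial map $P$. The choice of $c_1,c_2$ gives $P(I)=\Lambda$. Consequently,
$$\mathcal E(M)\le C\big(\epsilon+\sqrt n\,\epsilon^{2L+2}+\|J^\top J-I\|_F\big).$$
The eigenfunctions are bounded, so $\mathbb E\|J^\top J-I\|_F^2\le C/n$. Lemma B.2 and clipping now give
$$\mathbb ER_T\le C\rho^2\min\Big\{1,\ \frac1\Delta+\frac{n}{\Delta^{2L+2}}\Big\},$$
which is at most $C\rho^2\psi$ when $b<\Delta^{L+1}$. ∎
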